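# Channels Times Pooling: The Hankel Rank Is a Threshold for Deep Convolutional Networks in Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of deep convolutional framelets suggests that the number of channels of an encoder–decoder network should match the Hankel rank of the signal. That suggestion rests on the reconstruction of one given signal, so it does not say what a network with fixed filters needs in order to solve an inverse problem. We prove that the rank is a true threshold. On sums of $r$ sinusoids with unknown frequencies, a network of bounded depth and bounded gain with $o(r)$ channels does no better than the Wiener filter in denoising, deconvolution or inpainting. This holds for all filter lengths, biases and Lipschitz activations. Conversely, $O(r)$ ReLU channels make the denoising and inpainting errors as small as desired. The threshold remains $r^{1-o(1)}$ at depth $r^{o(1)}$, and it is at least a power of $r$ at any depth. With pooling, the quantity that must reach the rank is the number of nonlinear units per sample times the pooling factor. Hence pooling gives a saving that no enlargement of the receptive field can reproduce. We also show that some bound on the gain is indispensable as soon as there are two layers.

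## 1. Introduction

Low-rank Hankel methods recover a spectrally sparse signal with filters computed from the data at hand [1]. A convolutional neural network (CNN) must use the same filters for every input. Building on convolution framelets [2], Ye, Han and Cha [3] proposed that the two mechanisms are nevertheless the same. They showed that $2r$ ReLU channels of opposite phase reconstruct a Hankel matrix of rank $r$. They interpreted a shortage of channels as low-rank shrinkage, and argued that the depth should grow like $\log r$. They also pointed to the deterministic nature of their analysis as a limitation.

Their conditions are sufficient conditions, met by filters that depend on the signal. Perfect reconstruction cannot make them necessary, because two ReLU channels reconstruct every signal. Three design questions therefore remain.

1. Does a network with fixed filters need more channels as the rank grows, or can depth and long filters compensate?
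2. Does pooling achieve anything that a large receptive field cannot?
3. How many resolution levels are needed?

Later work has approached these questions from other sides. Frame conditions and linear regions of encoder–decoder networks were studied in [4, 5], and the widths needed for injectivity in [6]. Pooling has been analyzed through separation rank [7], through the depth it saves when filters are short [8], and through the weight norm of very deep networks [9]. Nguyen et al. [10] describe CNN solvers by the best local equivariant estimator, in which the number of channels does not appear. Bubeck and Sellke [11] trade parameters against Lipschitz constants, but in our setting a single filter may have far more than $r$ parameters. We know of no earlier lower bound that ties the channels of a deep nonlinear network to the Hankel rank.

We answer the three questions for networks of controlled *gain*, which is the product of the operator norms of the layers. Normalized tight frames have norm one, and the same constraint is imposed on denoisers in convergent plug-and-play methods [12, 13]. At bounded depth and gain, a network can improve on linear filtering only if

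$$
(\text{nonlinear units per sample})\times(\text{pooling factor})\ \gtrsim\ \text{Hankel rank}.
$$

A single ReLU layer attains this trade-off.

The main difficulty is that the inverse problem is solvable, so no information-theoretic argument applies. Instead, we construct a quadratic form that is small on the measurement and large on the signal. Linear layers of norm one do not increase it, and nonlinear layers with few channels increase it only slightly.

The proof borrows the replacement method of Lindeberg [14] and its combination with hypercontractivity by Mossel, O'Donnell and Oleszkiewicz [15]. The contraction property that the form imitates is that of Dirichlet forms [16]. The new ingredients are the form itself and the way weight sharing controls its defect.

### 1.1. Notations

Signals are indexed by $\mathbb Z_n$. We write $T$ for the cyclic shift, $\circledast$ for circular convolution and $\odot$ for the entrywise product. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. A random signal is *stationary* if its law is invariant under $T$.

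| Notation | Definition |
|---|---|
| $\mathbb H_d(f)$ | $n\times d$ wrap-around Hankel matrix of $f$ |
| $r$ | number of sinusoids |
| $L$ | number of nonlinear layers |
| $Q_l,\ Q$ | number of channels in layer $l$ and in all layers |
| $R$ | number of nonlinear units per sample |
| $s$ | total pooling factor |
| $\Lambda$ | upper bound on the gain |

## 2. Low-Rank Signals and Encoder–Decoder Networks

### 2.1. Random signals with a low-rank Hankel matrix

The rank of $\mathbb H_n(f)$ is the number of nonzero Fourier coefficients of $f$, and it bounds the rank of every $\mathbb H_d(f)$. Draw frequencies $\omega=(\omega_1,\dots,\omega_r)$ independently from a distribution $\mu$ on $\mathbb Z_n$. With independent standard Gaussians $g_i,g_i'$, put

$$
f=\sum_{i=1}^r f_i,\qquad f_i[k]=\frac1{\sqrt r}\Big(g_i\cos\frac{2\pi\omega_ik}{n}+g_i'\sin\frac{2\pi\omega_ik}{n}\Big). \tag{2.1}
$$

Then $\operatorname{rank}\mathbb H_d(f)\le 2r$. Given $\omega$, each $f_i$ is stationary Gaussian and each $f[k]$ has variance one.

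The measurement is

$$
y=m\odot(Af+\sigma\xi). \tag{2.2}
$$

Here $A$ is a convolution operator with $\|A\|\le1$, and $\xi\sim N(0,I)$. The mask $m$ is either identically one or uniform on $\{0,1\}^n$. The variables $f,\xi,m$ are independent.

The error of an estimator $F$ is

$$
\operatorname{err}(F)=\big(n^{-1}\,\mathbb E\|F(y)-f\|^2\big)^{1/2}.
$$

Let $\operatorname{err}_{\rm lin}$ be the least error of an estimator $Wy$, where the matrix $W$ may depend on $m$. This is the error of the Wiener filter, which makes no use of the rank.

For uniform $\mu$, the covariance of $f$ is the identity. We name two tasks with uniform $\mu$ and $A=I$:

- *Denoising*: there is no mask and $\sigma>0$. Here $\operatorname{err}_{\rm lin}^2=\sigma^2/(1+\sigma^2)$.
- *Inpainting*: the mask is random and $\sigma=0$. Here $\operatorname{err}_{\rm lin}^2=1/2$, attained by leaving the missing samples at zero.

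### 2.2. Channels, pooling and gain

A network with $L$ layers is a map

$$
h^{(0)}=y,\qquad u^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=\rho^{(l)}(u^{(l)}),\qquad F(y)=u^{(L+1)} . \tag{2.3}
$$

Each $\rho^{(l)}$ acts entrywise by 1-Lipschitz functions. Entries on which it is the identity are bypass connections, and the other entries are *units*. The matrices $W^{(l)}$ absorb the local filters and the non-local bases of [3]. The gain is $\prod_{l=1}^{L+1}\|W^{(l)}\|$. Residual blocks fit this form, and so does max pooling, since $2\max(a,b)=a+b+|a-b|$.

A *channel* is a set of units in one layer whose pre-activations are translates of each other:

$$
u_{j'}(y)=u_j(T^ky)\quad\text{for some }k\text{ and all }y. \tag{2.4}
$$

Suppose that the units of layer $l$ are partitioned into $Q_l$ channels, and let $Q=\sum_lQ_l$.

A network is *pooling-free* if every $W^{(l)}$ is a multi-input multi-output circular convolution, with biases and activations shared within each feature map. Its filters may have any length up to $n$, and its channels are its nonlinear feature maps.

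In an encoder–decoder network with total pooling factor $s$, the shift $T^s$ permutes the units in cycles of length $n/s$. Each cycle is a channel. If there are $Rn$ units in all, then

$$
Q=Rs. \tag{2.5}
$$

Replacing an activation $\rho$ by $\rho(c\,\cdot)/c$ preserves its Lipschitz constant. We may therefore always rescale a network of gain at most $\Lambda$ so that

$$
\|W^{(l)}\|\le1\quad(l\le L),\qquad \|W^{(L+1)}\|\le\Lambda. \tag{2.6}
$$

## 3. Main Contributions: The Channel Threshold

### 3.1. Single-layer networks

We begin with one layer, where the mechanism is transparent: each channel gives the network one number with which to adapt its filter to the signal.

**Proposition 3.1 (Single layer).** *In the denoising task, every pooling-free network with $L=1$ satisfies, whatever its gain,*

$$
\operatorname{err}(F)^2\ \ge\ \operatorname{err}_{\rm lin}^2\Big(1-\frac{Q+1}{(1+\sigma^2)\,r}\Big).
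$$

*Proof.* Condition on $\omega$, so that $(f,y)$ is centered Gaussian. We use Bussgang's decomposition [17]. For the filter $\psi_c$ of channel $c$, put $v=\psi_c\circledast y$ and write

$$
\rho_c(v[k]+b_c)=\kappa_cv[k]+w[k],
$$

with $w[k]$ orthogonal to $v[k]$. By stationarity, $\kappa_c$ does not depend on $k$.

Every linear function of $(f,y)$ is a multiple of $v[k]$ plus an independent centered variable, so it is orthogonal to $w[k]$. Discarding the terms $w$ and the constants therefore cannot increase the error.

What remains is a filter with frequency response $H=H_0+\sum_c\kappa_cH_c$, where $H_0$ comes from the bypass. The functions $H_0,\dots,H_Q$ do not depend on $\omega$. The squared error of this filter is

$$
\mu_r(|1-H|^2)+\sigma^2\mu(|H|^2),
$$

where $\mu_r$ is the empirical distribution of the frequencies. Put $e=\operatorname{err}_{\rm lin}^2$ and $g=\operatorname{Re}H-(1+\sigma^2)^{-1}$. Expanding and dropping nonnegative terms gives the lower bound

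$$
e-2e\,(\mu_r-\mu)(g)+\sigma^2\mu(g^2).
$$

The function $g$ lies in a fixed subspace of $L^2(\mu)$ with an orthonormal basis $1,e_1,\dots,e_D$, where $D\le Q+1$. Minimizing over this subspace gives $e-e^2\sigma^{-2}\sum_j\mu_r(e_j)^2$. Finally, $\mathbb E\,\mu_r(e_j)^2=1/r$. ∎

### 3.2. Deep networks

After the first layer the features are no longer Gaussian, and the preceding argument stops. Our main result shows that the threshold survives.

**Theorem 3.2 (Channel threshold for deep networks).** *For every $n,r,\mu,A,\sigma$ and either choice of mask, every network (2.3) of gain at most $\Lambda$ satisfies*

$$
\operatorname{err}(F)\ \ge\ \operatorname{err}_{\rm lin}-\Lambda\sqrt{1+\sigma^2}\,\Big(8\theta+41\sum_{l=1}^L\Big(\frac{Q_l}{r}\Big)^{\theta}\Big)^{1/2} \tag{3.1}
$$

*for all $0<\theta\le1/6$. In particular, if $\operatorname{err}(F)\le\operatorname{err}_{\rm lin}-\varepsilon\Lambda\sqrt{1+\sigma^2}$ with $0<\varepsilon\le1$ and $\Lambda>0$, then*

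$$
r\ \le\ Q\,\Big(\frac{82\min(L,Q)}{\varepsilon^2}\Big)^{16/\varepsilon^2}. \tag{3.2}
$$

The bound involves neither the signal length nor the filter lengths. It applies to all weights of the given gain, however they were trained.

The proof rests on the next proposition. For a symmetric bilinear form $\mathcal E$ on random variables, write $\mathcal E(\phi)=\mathcal E(\phi,\phi)$. Extend it to random vectors by summing over their entries. Put $P=(1+\sigma^2)n$.

**Proposition 3.3 (An energy that few channels cannot create).** *For $0<\theta\le1/6$, there is a positive semidefinite bilinear form $\mathcal E$ on the square-integrable variables of a probability space carrying $(f,y)$, with the following properties.*

*(a) $\mathcal E(\phi)\le\operatorname{Var}\phi$ for all $\phi$.*

*(b) $\mathcal E(f)\ge n\operatorname{err}_{\rm lin}^2$ and $\mathcal E(y)\le8\theta P$.*

*(c) Let $u:\mathbb R^n\to\mathbb R^N$ be $B$-Lipschitz, with entries that fall into $Q$ channels in the sense of (2.4). If $\rho$ acts entrywise by 1-Lipschitz functions, then*

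$$
\mathcal E\big(\rho(u(y))\big)\le\mathcal E\big(u(y)\big)+41B^2P\,(Q/r)^\theta .
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.2.* Assume (2.6). By (a), adding constants does not change $\mathcal E$. If $C$ is the Gram matrix of the entries of $h$ with respect to $\mathcal E$, then

$$
\mathcal E(Wh)=\operatorname{Tr}(WCW^\top)\le\|W\|^2\mathcal E(h).
$$

Each $u^{(l)}$ is 1-Lipschitz in $y$. Applying (c) to its units gives

$$
\mathcal E(h^{(l)})\le\mathcal E(h^{(l-1)})+41P(Q_l/r)^\theta .
$$

Summing over the layers and using (b), we obtain

$$
\mathcal E(F(y))\le\Lambda^2P\Big(8\theta+41\sum_l(Q_l/r)^\theta\Big).
$$

Since $\mathcal E^{1/2}$ is a seminorm dominated by the $L^2$ norm,

$$
\sqrt n\,\operatorname{err}(F)\ge\mathcal E(f-F(y))^{1/2}\ge\mathcal E(f)^{1/2}-\mathcal E(F(y))^{1/2}.
$$

Together with (b), this proves (3.1). At most $\min(L,Q)$ terms of the sum in (3.1) are nonzero, so the choice $\theta=\varepsilon^2/16$ gives (3.2). ∎

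**Remark 1.** Suppose that two copies of the model could be coupled to have nearly equal measurements and distant signals. The form $\frac12\mathbb E(\phi-\phi')^2$ would then be small on $y$ and large on $f$, and it would satisfy (c) with no error. No stable method could recover the signal. For the tasks of Section 2.1 with $r\ll n$, no such coupling exists, by Theorem 4.1 below. Proposition 3.3 says that a network with few channels behaves as if it did.

### 3.3. Role of the gain

Theorem 3.2 lets the depth grow but needs a small gain. When the rank is a fixed fraction of the signal length, the two roles can be exchanged.

**Theorem 3.4 (Polynomial gain at bounded depth).** *Fix $L$, $\sigma$ and $c>0$. Let $\mu$ be uniform, let there be no mask, and let $cn\le r\le n$. As $n\to\infty$, all pooling-free networks with $L$ layers and $Q,\Lambda\le n^{1/(13L)}$ satisfy*

$$
\operatorname{err}(F)\ge\operatorname{err}_{\rm lin}-o(1).
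$$

*Proof.* See Appendix B. ∎

In view of Proposition 3.1, one might hope to remove the gain altogether. This fails already for two layers.

**Proposition 3.5 (Unbounded gain).** *Consider denoising with $\sigma=1$, so that $\operatorname{err}_{\rm lin}^2=1/2$. For all $r\le n$, there is a pooling-free network with two layers and eleven channels such that $\operatorname{err}(F)^2\le1/3+Cr/n$, where $C$ is an absolute constant.*

*Proof.* See Appendix C. ∎

## 4. Reaching the Threshold via Pooling

### 4.1. A matching single-layer network

The converse needs only soft thresholding [18] in a subband frame. We realize it by the opposite-phase ReLU pairs of [3].

**Theorem 4.1 (Sufficient channels).** *Let $s\mid q\mid n$ and $q\ge r$. There is a single-layer ReLU network with pooling factor $s$, with $Q=Rs=4q$, and with gain $2$, such that*

$$
n^{-1}\,\mathbb E\|F(f+\sigma\xi)-f\|^2\le18\sigma^2\sqrt{r/q}
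$$

*for every fixed $f$ with $\operatorname{rank}\mathbb H_n(f)\le2r$. For inpainting, there is such a network with gain $4$ and $\operatorname{err}(F)^2\le18\sqrt{r/q}$.*

*Proof.* Split the frequencies into $q$ bands of $n/q$ consecutive elements. Project the input onto each band, keep every $s$-th sample, and multiply by $\sqrt s$. Let $\mathcal W$ list the real and imaginary parts of the results.

The frequencies in one band are distinct modulo $n/s$, so $\mathcal W^\top\mathcal W=I$. The matrix $\mathcal W$ has $2qn/s$ rows, each of squared norm at most $s/q$. With $\rho$ the ReLU, define

$$
F(y)=\mathcal W^\top\big(\rho(\mathcal Wy-\tau)-\rho(-\mathcal Wy-\tau)\big),\qquad \tau^2=v\sqrt{q/r},\quad v=\sigma^2s/q .
$$

The squared error is at most the sum of the squared errors of the thresholded coefficients.

The noise $Z$ in each coefficient satisfies

$$
\mathbb EZ^2\le v,\qquad\mathbb EZ^4\le9v^2. \tag{4.1}
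$$

The signal occupies at most $2r$ bands, which contain at most $4rn/s$ coefficients. Each of these has mean squared error at most $2v+2\tau^2$. Every other coefficient has error $(|Z|-\tau)_+\le Z^2/(4\tau)$. The squared error per sample is therefore at most

$$
\frac{4r}{s}(2v+2\tau^2)+\frac{2q}{s}\cdot\frac{9v^2}{16\tau^2}\le18\sigma^2\sqrt{r/q}.
$$

For inpainting, apply the network with $v=s/q$ to $2y=f+\epsilon\odot f$, where $\epsilon$ has independent random signs. Condition on $\omega$. A row $w$ of $\mathcal W$ receives the noise $Z=\sum_kw_k\epsilon_kf[k]$. It satisfies $\mathbb EZ^2=\|w\|^2$ and

$$
\mathbb EZ^4\le3\,\mathbb E\Big(\sum_kw_k^2f[k]^2\Big)^2\le9\|w\|^4 .
$$

Thus (4.1) holds, and the same calculation applies. ∎

### 4.2. Role of pooling

**Corollary 4.2 (Channels times pooling).** *Consider denoising with fixed $\sigma$, or inpainting. Let $r\to\infty$, and let the gain be bounded by a constant $\Lambda\ge4$.*

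1. *If $L$ is bounded and $Rs=o(r)$, then $\operatorname{err}(F)\ge\operatorname{err}_{\rm lin}-o(1)$. The same holds if $L=r^{o(1)}$ and $Rs\le r^{1-c}$ for a fixed $c>0$.*
2. *A pooling-free network of any depth that improves on $\operatorname{err}_{\rm lin}$ by a fixed margin has $R\ge r^{c}$ for large $r$. Here $c>0$ depends only on the margin, $\Lambda$ and $\sigma$.*
3. *If $s\mid q\mid n$ and $q/r\to\infty$, one ReLU layer with $Rs=4q$ achieves $\operatorname{err}(F)\to0$. For $s=q$, it has four units per sample.*

*Proof.* For the first claim, use (2.5) in (3.1), let $r\to\infty$, and then let $\theta\to0$. The second follows from (3.2) with $Q=R$. The third is Theorem 4.1. ∎

**Remark 2.** The pooling-free networks in the second claim may see the entire signal at every layer. The advantage of pooling is therefore not a receptive field effect. The task calls for about $r$ different nonlinear features, and pooling avoids computing each of them at every position.

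**Remark 3.** Suppose that $R$ and $L$ are polylogarithmic in $r$. Improving on the Wiener filter by a fixed margin then requires $(1-o(1))\log_2r$ stages of pooling by two. For $n$ a power of two and $r\ll n$, Theorem 4.1 shows that $\log_2r+O(1)$ stages suffice. The logarithmic rule proposed in [3] thus holds for the number of resolution levels.

## 5. Discussions

### 5.1. Images

The lower bounds use the index set only through translations and the Fourier transform. They hold with the same proofs on any product of cyclic groups, with $n$ the number of pixels. The construction of Theorem 4.1 also carries over, with boxes as bands.

### 5.2. Variational denoisers

The threshold also constrains classical frame-based methods. Let $W$ be a bank of $Q$ filters with $\|W\|\le1$. Let $\varphi_c$ be convex functions with $\beta$-Lipschitz derivatives, and consider

$$
F(y)=\arg\min_x\ \tfrac12\|x-y\|^2+\sum_{c,k}\varphi_c\big((Wx)_{c,k}\big).
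$$

Put $v=WF(y)$ and $w=\varphi'(v)$, so that $y=F(y)+W^\top w$. The map $u=v+w$ is $(1+\beta)$-Lipschitz in $y$. By monotonicity of $\varphi_c'$, we have $v-w=\rho(u)$ for an entrywise 1-Lipschitz $\rho$. Moreover,

$$
\mathcal E(u)-\mathcal E(\rho(u))=4\mathcal E(F,y-F)\le2\mathcal E(y)-2\mathcal E(F).
$$

Proposition 3.3 now gives (3.1) with $\Lambda=1$ and with the sum replaced by $(1+\beta)^2(Q/r)^\theta$. For fixed $\beta$, such a regularizer needs a number of filters proportional to the rank, even when it is minimized exactly.

### 5.3. Quantitative limits

Proposition 3.1 is informative at practical sizes. The constant in (3.2) is very large, so Theorem 3.2 should be read as a scaling law. We do not know whether the bound stays linear in $Q$ at unrestricted depth. The regime in which both depth and gain grow quickly also remains open.

## 6. Conclusions

The Hankel rank entered the theory of deep convolutional framelets as a sufficient number of channels for reconstructing one signal. We have shown that, at bounded depth and gain, it is also the order of the number of channels at which a fixed network begins to outperform linear filtering. Below this threshold, no choice of activations, biases, bypass connections or long filters helps. Above it, one layer of opposite-phase ReLU pairs is enough, and pooling reduces its cost to a constant number of units per sample.

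## Appendix A. Proof of Proposition 3.3

### A.1. Construction of the form

Put $p=2/(1-2\theta)$ and $\lambda=(p-1)^{-1/2}$. Then

$$
2<p\le3,\qquad 1-2/p=2\theta,\qquad 1-\lambda^4=\frac{8\theta}{(1+2\theta)^2}\le8\theta .
$$

Write $\xi=\sum_{i=1}^r\xi_i$ with independent $\xi_i\sim N(0,I/r)$. Put $z_i=Af_i+\sigma\xi_i$, so that $y=m\odot\sum_iz_i$.

Let $X_i=(\omega_i,\gamma_i)$, where $\gamma_i=(g_i,g_i',\sqrt r\,\xi_i)$ is standard Gaussian. We write $\mathbb E_i$ for integration over $X_i$. Given $\omega_i$, the vectors $f_i$ and $z_i$ are linear in $\gamma_i$ and stationary, and

$$
\mathbb E\big[\|z_i\|^2\mid\omega\big]\le P/r. \tag{A.1}
$$

We use two kinds of operators on functions of $(m,X_1,\dots,X_r)$.

*Smoothing.* For $i\ge1$, the operator $S_i$ replaces $\gamma_i$ by $\lambda\gamma_i+\sqrt{1-\lambda^2}\,\gamma'$ and averages over an independent standard Gaussian $\gamma'$. The operator $S_0$ keeps each mask bit with probability $\lambda$, redraws it otherwise, and averages. If there is no mask, $S_0$ is the identity. These are self-adjoint Markov operators. Put $S=S_1\cdots S_rS_0$.

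The hypercontractive inequalities of Nelson [19] and Bonami [20] state that smoothing with $\lambda^2=1/(p-1)$ has norm one from $L^2$ to $L^p$. They apply to functions of any number of standard Gaussians and of any number of fair bits, respectively.

*Gaussian replacement.* For fixed $m$, let $\Sigma_m$ be the covariance of $m\odot z_i$, taken over all of $X_i$. Put $\zeta_i=(\Sigma_m^\dagger)^{1/2}(m\odot z_i)$. With new independent standard Gaussian vectors $G_i\in\mathbb R^n$, define

$$
\Gamma_i\phi=\mathbb E_i\phi+\big\langle\mathbb E_i[\phi\,\zeta_i],G_i\big\rangle .
$$

Given the other variables, the second term is a centered Gaussian. Its variance is the squared norm of the projection of $\phi$, in $L^2(X_i)$, onto the span of the entries of $m\odot z_i$. These entries are centered, so $\Gamma_i$ preserves the mean and does not increase the variance.

For fixed $m$, operators with different indices $i\ge1$ commute. Since $S_i\zeta_i=\lambda\zeta_i$, we also have

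$$
\Gamma_iS_i=S_i'\Gamma_i, \tag{A.2}
$$

where $S_i'$ is the same smoothing applied to $G_i$.

Now set

$$
J=\Gamma_1\cdots\Gamma_rS,\qquad \mathcal E(\phi,\chi)=\mathbb E[\phi\chi]-\mathbb E[J\phi\cdot J\chi].
$$

The operator $J$ is a mean-preserving contraction of $L^2$. Hence $\mathcal E$ is positive semidefinite and satisfies (a).

### A.2. Proof of (b)

We have $Jf=\lambda\sum_i\Gamma_if_i$. Let $\Pi_m$ be the projection onto the span of the entries of $m\odot z_1$. Then

$$
\mathcal E(f)=r\,\mathbb E\|f_1\|^2-\lambda^2r\,\mathbb E\|\Pi_mf_1\|^2\ge r\,\mathbb E\|f_1-\Pi_mf_1\|^2 .
$$

Given $m$, the covariance of $(f,y)$ is $r$ times that of $(f_1,m\odot z_1)$. The right side therefore equals $n\operatorname{err}_{\rm lin}^2$.

Next, $Sy[k]=\lambda(S_0m[k])\sum_iz_i[k]$. On the event $m[k]=1$, we have $S_0m[k]\ge\lambda$, and $\Gamma_1\cdots\Gamma_r$ preserves the norm of $\sum_iz_i[k]$. Hence $\mathbb E(Jy[k])^2\ge\lambda^4\,\mathbb Ey[k]^2$. Summing over $k$ gives $\mathcal E(y)\le(1-\lambda^4)P\le8\theta P$.

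### A.3. One unit

We identify a Lipschitz function $u:\mathbb R^n\to\mathbb R$ with the variable $u(y)$. Its sensitivity to the individual components is measured by

$$
\Delta_iu=u(y)-u(y-m\odot z_i),\qquad I_i(u)=\mathbb E\big[(\Delta_iu)^2\mid\omega\big],\qquad \mathcal I(u)=\Big(\sum_{i=1}^r\mathbb E\,I_i(u)^{p/2}\Big)^{2/p}.
$$

The operator $J$ does not preserve positivity. It nevertheless satisfies Jensen's inequality up to an error controlled by $\mathcal I$.

**Lemma A.1 (Approximate Jensen inequality).** *If $V:\mathbb R\to\mathbb R$ is convex and $V'$ is $\kappa$-Lipschitz, then*

$$
\mathbb EV(Ju)\le\mathbb EV(u)+13\kappa\,\mathcal I(u).
$$

*Proof.* We may take $\kappa=1$. Let $V_\tau(x)$ be the average of $V$ over $[x-\tau,x+\tau]$. Then $V\le V_\tau\le V+\tau^2/6$. The function $V_\tau''$ takes values in $[0,1]$ and is $1/\tau$-Lipschitz. Since $\min(1,t)\le t^{p-2}$ for $t\ge0$,

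$$
\big|V_\tau(a+b)-V_\tau(a)-V_\tau'(a)b-\tfrac12V_\tau''(a)b^2\big|\le\tfrac12\tau^{2-p}|b|^p. \tag{A.3}
$$

Put $\phi_i=\Gamma_1\cdots\Gamma_iSu$. Then $\phi_r=Ju$, and the ordinary Jensen inequality gives $\mathbb EV_\tau(\phi_0)\le\mathbb EV_\tau(u)$.

Fix $i$. With $a=\mathbb E_i\phi_{i-1}$, write $\phi_{i-1}=a+b$ and $\phi_i=a+b'$. Given all variables except $X_i$ and $G_i$, both $b$ and $b'$ are centered. Moreover, $b'$ is Gaussian, with variance at most that of $b$. A standard Gaussian has $p$-th absolute moment less than $2$, so $\mathbb E|b'|^p\le2\,\mathbb E|b|^p$. Using $V_\tau''\ge0$ and (A.3), we obtain

$$
\mathbb EV_\tau(\phi_i)-\mathbb EV_\tau(\phi_{i-1})\le\tfrac32\tau^{2-p}\,\mathbb E|b|^p. \tag{A.4}
$$

It remains to bound $b$. The variable $u-\Delta_iu$ does not depend on $X_i$. Therefore

$$
b=w-\mathbb E_iw,\qquad w=\Gamma_1\cdots\Gamma_{i-1}S\Delta_iu,
$$

and $\mathbb E|b|^p\le8\,\mathbb E|w|^p$. Put $v=S_0\Delta_iu$. By (A.2),

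$$
w=(S_1'\cdots S_{i-1}'S_i\cdots S_r)\,\Gamma_1\cdots\Gamma_{i-1}v .
$$

Given $m$ and $\omega_{\ge i}=(\omega_i,\dots,\omega_r)$, the operator in parentheses smooths all the remaining variables, which are Gaussian. We apply Nelson's inequality, the contractivity of the $\Gamma_j$, and the conditional Jensen inequality. This gives

$$
\mathbb E|w|^p\le\mathbb E\Big(\mathbb E[v^2\mid m,\omega_{\ge i}]^{p/2}\Big)\le\mathbb E\Big(\mathbb E[v^2\mid m,\omega]^{p/2}\Big).
$$

For fixed $\omega$, let $N(m)=\mathbb E[(\Delta_iu)^2\mid m,\omega]^{1/2}$. Minkowski's inequality gives $\mathbb E[v^2\mid m,\omega]^{1/2}\le S_0N$. Bonami's inequality gives

$$
\mathbb E_m(S_0N)^p\le(\mathbb E_mN^2)^{p/2}=I_i(u)^{p/2}.
$$

Thus $\mathbb E|b|^p\le8\,\mathbb EI_i(u)^{p/2}$. Summing (A.4) over $i$ yields

$$
\mathbb EV(Ju)\le\mathbb EV(u)+\tau^2/6+12\tau^{2-p}\mathcal I(u)^{p/2}.
$$

Take $\tau^2=\mathcal I(u)$, or let $\tau\to0$ if $\mathcal I(u)=0$. ∎

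**Lemma A.2 (Approximate contraction).** *If $\rho:\mathbb R\to\mathbb R$ is 1-Lipschitz, then*

$$
\mathcal E(\rho(u))\le\mathcal E(u)+41\sqrt{\operatorname{Var}(u)\,\mathcal I(u)} .
$$

*Proof.* For $0<\eta<1$, put

$$
a=u-(1-\eta)\rho(u),\qquad b=u+(1-\eta)\rho(u).
$$

Both are increasing functions of $u$ with slopes in $[\eta,2]$. Hence $\mathcal I(a),\mathcal I(b)\le4\mathcal I(u)$. Also $b=\chi(a)$ for an increasing bijection $\chi$ of $\mathbb R$ such that $\chi$ and $\chi^{-1}$ are both $2/\eta$-Lipschitz.

Let $V$ be a primitive of $\chi$. Its Legendre transform $V^*$ has derivative $\chi^{-1}$. Young's inequality states that $xx'\le V(x)+V^*(x')$, with equality when $x'=\chi(x)$. By Lemma A.1,

$$
\mathbb E[Ja\cdot Jb]\le\mathbb EV(Ja)+\mathbb EV^*(Jb)\le\mathbb E[ab]+208\,\mathcal I(u)/\eta .
$$

Since $\mathcal E(a,b)=\mathcal E(u)-(1-\eta)^2\mathcal E(\rho(u))$ and $\mathcal E(\rho(u))\le\operatorname{Var}\rho(u)\le\operatorname{Var}u$, it follows that

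$$
\mathcal E(\rho(u))\le\mathcal E(u)+2\eta\operatorname{Var}(u)+208\,\mathcal I(u)/\eta .
$$

This inequality also holds trivially for $\eta\ge1$. Optimize over $\eta>0$ and use $2\sqrt{416}<41$. ∎

### A.4. Proof of (c)

This is the only step that uses weight sharing. Given $\omega$, the tuple $(m,z_1,\dots,z_r)$ is jointly stationary. By (2.4), all entries $u_j$ in one channel $c$ therefore have the same $I_i(u_j)$. Putting $I_{i,c}=\sum_{j\in c}I_i(u_j)$, we get

$$
\sum_{j\in c}\mathcal I(u_j)=\Big(\sum_i\mathbb E\,I_{i,c}^{p/2}\Big)^{2/p}.
$$

The Lipschitz bound and (A.1) give $\sum_cI_{i,c}\le B^2P/r$ for every $i$ and every $\omega$. Hölder's inequality over the $Q$ channels then gives

$$
\sum_j\mathcal I(u_j)\le Q^{1-2/p}\Big(\sum_i\mathbb E\sum_cI_{i,c}^{p/2}\Big)^{2/p}\le Q^{1-2/p}\,r^{2/p}\,\frac{B^2P}{r}=B^2P\Big(\frac Qr\Big)^{2\theta}.
$$

Furthermore, $\sum_j\operatorname{Var}u_j\le\mathbb E\|u(y)-u(0)\|^2\le B^2P$. Sum Lemma A.2 over $j$ and apply the Cauchy–Schwarz inequality. ∎

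## Appendix B. Proof of Theorem 3.4

Constants may depend on $L,\sigma,c$. Put $K=n^{1/(13L)}$ and $\eta=K^{-2}$, and assume (2.6). We may assume $\operatorname{err}(F)\le1$, which implies $\|F(0)\|\le CK\sqrt n$.

*Smoothing the network.* Convolve the activation of each unit with a Gaussian density of standard deviation $\eta$. Each activation changes by at most $\eta$, so the output changes by at most $KL\eta\sqrt{Kn}=o(\sqrt n)$. We may thus assume

$$
|\rho'|\le1,\qquad|\rho''|\le\eta^{-1},\qquad|\rho'''|\le\eta^{-2}.
$$

*Replacing the components.* Replace the pairs $(f_i,z_i)$ of Appendix A, one at a time, by independent centered Gaussian pairs with the same covariance. At the end, $(f,y)$ is Gaussian, and no estimator has error below $\operatorname{err}_{\rm lin}$. It suffices to show that each of the $r\le n$ replacements changes $\mathbb E\|F(y)-f\|^2$ by $o(1)$, uniformly.

At a given step, let $(f^\circ,y^\circ)$ be the sum of the other pairs. Let $(\varphi,\delta)$ be either version of the current pair, and put

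$$
\Phi(t)=\|F(y^\circ+t\delta)-f^\circ-t\varphi\|^2,\qquad0\le t\le1.
$$

The expectations of $\Phi(0),\Phi'(0),\Phi''(0)$ agree for the two versions. We must therefore prove that $\sup_t\mathbb E|\Phi'''(t)|=o(1)$.

Dots denote derivatives in $t$. Let $M_l(t)$ be the maximum of $|\dot u_j|$ over the units of layer $l$, and let $M=\max_lM_l$. The chain rule, applied layer by layer, gives

$$
\|\dot F\|\le K\|\delta\|,\qquad\|\ddot F\|\le CK\|\delta\|\,M/\eta,\qquad\|\dddot F\|\le CK\|\delta\|\,M^2/\eta^2. \tag{B.1}
$$

For a unit $j$ in layer $l$, it also gives

$$
\|\nabla_{y^\circ}\dot u_j(t)\|\le\eta^{-1}\sum_{l'<l}M_{l'}(t). \tag{B.2}
$$

*Bounding $M$.* Condition on the frequencies and on $\delta$. Then $y^\circ$ is stationary Gaussian, with covariance at most $\kappa^2I$, where

$$
\kappa^2=1+\sigma^2+\frac nr\max_a\#\{i:\omega_i=a\}.
$$

Each count is binomial with mean at most one. Hence every fixed moment of $\kappa$ is $n^{o(1)}$. The fixed moments of $\|\delta\|$ and $\|\varphi\|$ are bounded.

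Let $\ell=\lceil\log(Kn)\rceil$, and let $\overline M_l=\sup_t\|M_l(t)\|_\ell$ in the conditional norm. Pisier's inequality [21] states that

$$
\|\phi-\mathbb E\phi\|_\ell\le C\kappa\sqrt\ell\,\big\|\,\|\nabla\phi\|\,\big\|_\ell
$$

for smooth functions of such a Gaussian vector. Apply it to $\dot u_j(t)$, using (B.2). The bound (B.2) also shows that the conditional means of $\dot u_j(t)$ and $\dot u_j(0)$ differ by at most $\|\delta\|\eta^{-1}\sum_{l'<l}\overline M_{l'}$.

Taking a maximum over at most $Kn$ units costs a factor $e$ in $L^\ell$. Thus

$$
\overline M_l\le e\nu+\frac{C(\kappa\sqrt\ell+\|\delta\|)}{\eta}\sum_{l'<l}\overline M_{l'},\qquad \nu=\max_j\big|\big\langle\mathbb E[\nabla u_j(y^\circ)\mid\omega],\delta\big\rangle\big|. \tag{B.3}
$$

By stationarity, the conditional mean Jacobian of each feature map is a convolution of norm at most one. Given $\omega$, each inner product in (B.3) is therefore a centered Gaussian of variance at most $(1+\sigma^2)/r$. It follows that $\|\nu\|_k\le n^{-1/2+o(1)}$ for each fixed $k$. Iterating (B.3) and removing the conditioning gives

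$$
\sup_t\|M(t)\|_k\le n^{-1/2+o(1)}\eta^{-(L-1)}. \tag{B.4}
$$

*Conclusion.* We have

$$
\Phi'''=2\langle F-f^\circ-t\varphi,\dddot F\rangle+6\langle\dot F-\varphi,\ddot F\rangle .
$$

For each fixed $k$, the $L^k$ norm of $\|F-f^\circ-t\varphi\|$ is $O(K\sqrt n)$. By (B.1), (B.4) and Hölder's inequality,

$$
\mathbb E|\Phi'''(t)|\le n^{-1/2+o(1)}K^2\eta^{-2L}\le n^{-1/2+o(1)}K^{6L}=n^{-1/26+o(1)}. \qquad∎
$$

## Appendix C. Proof of Proposition 3.5

Write $y=\sum_a\hat y(a)e_a$ with $e_a[k]=e^{2\pi iak/n}$, and let $\Omega=\{a:0<a<n/2\}$. For $a,b,c\in\Omega$, the congruence $a+b\equiv2c\pmod n$ forces $a+b=2c$. In that case,

$$
a^2+b^2-2c^2=(a-b)^2/2. \tag{C.1}
$$

We use this identity to suppress cross terms, as in degeneration arguments for bilinear algorithms [22].

For $0<t<1$, form the complex feature maps

$$
v_1=\sum_{a\in\Omega}t^{a^2}\hat y(a)e_a,\qquad v_2=\sum_{c\in\Omega}t^{-4c^2}\,\widehat{v_1\odot v_1}(2c)\,e_{2c},\qquad v_3=\sum_{a\in\Omega}t^{a^2}\,\widehat{v_2\odot\bar v_1}(a)\,e_a .
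$$

Applying (C.1) twice shows that, as $t\to0$,

$$
\hat v_2(2c)=t^{-2c^2}\big(\hat y(c)^2+O(t^2)\big),\qquad \hat v_3(a)=|\hat y(a)|^2\hat y(a)+O(t^2).
$$

Take $\frac{4r}{3}\operatorname{Re}v_3$ as the output. It is a cubic polynomial in $y$ whose coefficients converge, so it converges in $L^2$.

Apart from convolutions and bypasses, the construction uses three real squares in the first layer and eight in the second. For fixed $t$, replace each square $x^2$ by $2(1-\cos\epsilon x)/\epsilon^2$. This gives a network of the form (2.3) with cosine activations. By dominated convergence, its output converges in $L^2$ as $\epsilon\to0$. It therefore suffices to evaluate the limiting estimator.

Fix $a\in\Omega$, and put

$$
\alpha=2r/n,\qquad X=\sqrt{2r}\,\hat f(a),\qquad Y=\sqrt{2r}\,\hat y(a).
$$

The limiting estimate of $X$ is $|Y|^2Y/3$. Let $N$ be the number of $i$ with $\omega_i=\pm a$. Given $N$, the variables $X$ and $Y-X$ are independent circular complex Gaussians with variances $N$ and $\alpha$. Hence

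$$
\mathbb E\big[\,\big|X-\tfrac13|Y|^2Y\big|^2\ \big|\ N\big]=N-\tfrac43N(N+\alpha)+\tfrac23(N+\alpha)^3 .
$$

The variable $N$ is binomial with mean $\alpha$, so $\mathbb EN^k=\alpha+O(\alpha^2)$ for $k=1,2,3$. The unconditional error is therefore $\alpha/3+O(\alpha^2)$.

Divide by $2r$ and sum over $\pm\Omega$. The omitted frequencies $0$ and $n/2$ contribute at most $2/n$. The total is at most $1/3+O(r/n)$. ∎
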